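# A NONLINEAR CONJUGATE GRADIENT METHOD FOR MONOTONE EQUATIONS AND THE SIGN OF ITS PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the two-term conjugate gradient recursion can solve nonlinear equations that come from no objective function, without a projection step or a merit function. Our parameter $\beta_k$ is a sign-changing modification of the Dai–Yuan parameter and uses a lower bound for the monotonicity constant $\mu$. The method converges on every continuous strongly monotone equation under any Wolfe line search that does not overshoot. We also determine the worst-case complexity of the recursion for $L$-Lipschitz, $\mu$-quasi-strongly monotone maps, when $\kappa=L/\mu$ is large and the accuracy is $\varepsilon\le1/\kappa$. If the line search may return any such Wolfe step, the best possible number of iterations has order $\kappa^2\ln(1/\varepsilon)$. Our formula attains this order, while every formula with $\beta_k\ge0$ can fail to converge. If the positive steps may be chosen freely, the order is $\kappa\ln(1/\varepsilon)$ when negative parameters are allowed and $\kappa^2\ln(1/\varepsilon)$ when they are not.

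AMS Mathematics Subject Classification: 65H10, 65K05, 90C30.

Key words and phrases: Nonlinear conjugate gradient method, monotone equations, negative parameter, Wolfe line search, complexity.

## 1. Introduction

Our problem is the system of equations
$$g(x)=0,\qquad g:R^n\to R^n. \tag{1.1}$$
Unconstrained minimization is the case $g=\nabla f$. Saddle point problems, games and nonsymmetric linear systems lead to maps that are not gradients. With $g_k=g(x_k)$, the conjugate gradient recursion is
$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1.2}$$
$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{1.3}$$
Two classical parameters [2, 3] are
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{(g_k-g_{k-1})^Td_{k-1}}.$$
Without $f$ there is no decrease condition. The Wolfe curvature condition still makes sense, and we take it in the form without overshoot,
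$$\sigma g_k^Td_k\le g_{k+1}^Td_k\le0,\qquad 0\le\sigma<1. \tag{1.4}$$
A step is *exact* if $g_{k+1}^Td_k=0$.

Chu, Su and Du [1] proposed a minimization method whose parameter is either zero or
$$\frac{-\|g_k\|^2}{|g_{k-1}^Td_{k-1}|+u^{-1}|g_k^Td_{k-1}|},\qquad 0<u<1. \tag{1.5}$$
For exact steps, (1.5) equals $-\beta_k^{FR}$. This is the wrong sign for a symmetric linear system. It is, however, the correct parameter for a matrix $\mu I+S$ with $S$ skew-symmetric, where it gives the method of Concus and Golub [4] and Widlund [5]. This suggests that, with the right sign at each iteration, (1.2)–(1.4) might need no objective function at all. We prove that this is so, and that the negative sign cannot be avoided.

Conjugate gradient methods for (1.1) usually add the hyperplane projection of Solodov and Svaiter [6] to each iteration (see [7, 8]), or replace the Wolfe conditions by a search on $\|g\|^2$ (see [9]). Negative momentum with fixed steps has been studied for games [10, 11]. With alternating updates it attains the optimal rate on smooth strongly convex–strongly concave problems [12]. We know of no earlier theorem that gives convergence of (1.2)–(1.4) on all continuous strongly monotone equations.

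Our parameter depends on a number $\nu>0$. Put $r_0=\nu$ and, for $k\ge1$,
$$\theta_k=1-\alpha_{k-1}r_{k-1},\qquad \gamma_k=\frac{\|g_k\|^2}{(\theta_kg_k-g_{k-1})^Td_{k-1}},\qquad \beta_k=\theta_k\gamma_k,\qquad r_k=\nu+\gamma_kr_{k-1}. \tag{1.6}$$
The step must satisfy the single inequality
$$(1-\alpha_kr_k)\,g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.7}$$
Every step satisfying (1.4) satisfies (1.7). For $\nu=0$, these formulas reduce to $\beta_k^{DY}$ and the usual curvature condition. For $\theta_k=-1$ and a step satisfying (1.4), $\beta_k$ is (1.5) with $u=1$.

The table gives the best possible worst-case number of iterations needed to reduce the error by a factor $\varepsilon\le1/\kappa$. It refers to the maps of Assumption 2.2, with unrestricted dimension, fixed $\sigma$, $\kappa\ge40$ and $\kappa^2>2/(1-\sigma)$.

| Steps | $\beta_k\ge0$ | $\beta_k$ of either sign |
|---|---|---|
| any step satisfying (1.4) may be returned | no convergence | $\Theta(\kappa^2\ln(1/\varepsilon))$ |
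| chosen by the method | $\Theta(\kappa^2\ln(1/\varepsilon))$ | $\Theta(\kappa\ln(1/\varepsilon))$ |

Formula (1.6) with $\nu=\mu$ attains both entries in the last column. The first row is our main result. The order $\kappa\ln(1/\varepsilon)$ is already known for the extragradient method [13].

Several ideas come from work on convex minimization. For $\alpha_k=1/r_k$, the iteration reduces to Levy's normalized gradient method for strongly convex functions [14], and our weights extend his. Searching along a line through an auxiliary point is a device used in [15, 16], and it was related to conjugate gradients in [17]. A lower bound of order $\kappa^2$ for all first-order methods is known when Lipschitz continuity is weakened to an error bound [18]. In our class the general order is $\kappa$, so the extra factor comes from the recursion and its line search.

Section 2 contains the method and its upper bounds. Section 3 contains the lower bounds and some discussion.

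## 2. Method 2.1 and its convergence analysis

**Method 2.1**

Step 1. Take $x_0\in R^n$, $\nu>0$ and $\sigma\in[0,1)$. Put $d_0=-g_0$, $r_0=\nu$ and $k=0$. Stop if $g_0=0$.

Step 2. Find $\alpha_k>0$ satisfying (1.7), and form $x_{k+1}$ by (1.2).

Step 3. Stop if $g_{k+1}=0$.

Step 4. Obtain $\beta_{k+1}$ and $r_{k+1}$ from (1.6), and $d_{k+1}$ from (1.3).

Step 5. Increase $k$ by one and return to Step 2.

**Assumption 2.2**

(i) There are a zero $x^*$ of $g$ and a constant $\mu>0$ such that $g(x)^T(x-x^*)\ge\mu\|x-x^*\|^2$ for all $x$.

(ii) $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$. We write $\kappa=L/\mu$.

Condition (i) is called *quasi-strong monotonicity*. It holds if $g$ is continuous and $\mu$-*strongly monotone*, that is,
$$(g(x)-g(y))^T(x-y)\ge\mu\|x-y\|^2\quad\text{for all }x,y.$$
Under (i), the method can stop only at $x^*$. The estimates below concern the iterations before it stops. We write
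$$p_k=-g_k^Td_k,\qquad A_k=\nu\sum_{j=0}^k\frac1{p_j},\qquad A_{-1}=0,\qquad z_k=x_k+\frac{d_k}{r_k}.$$

**Theorem 2.3.** *Method 2.1 is well defined for every map $g$, and*
$$0<p_k\le\frac{\|g_k\|^2}{1-\sigma},\qquad r_k=p_kA_k. \tag{2.1}$$
*Condition (1.7) holds for $\alpha_k=1/r_k$ and for every step satisfying (1.4). It also holds for every strong Wolfe step, $|g_{k+1}^Td_k|\le\sigma p_k$, with $\alpha_k\le2/r_k$.*

*Proof.* Relation (2.1) is clear for $k=0$. Assume it for $k-1$. By (1.7), the denominator of $\gamma_k$ satisfies
$$\theta_kg_k^Td_{k-1}+p_{k-1}\ge(1-\sigma)p_{k-1}>0.$$
Hence $\gamma_k>0$, and
$$p_k=\|g_k\|^2-\gamma_k\theta_kg_k^Td_{k-1}=\gamma_kp_{k-1}\le\frac{\|g_k\|^2}{1-\sigma}.$$
Dividing $r_k=\nu+\gamma_kr_{k-1}$ by $p_k$ gives $r_k/p_k=\nu/p_k+A_{k-1}=A_k$.

For $\alpha_k=1/r_k$, the left side of (1.7) is zero. Under (1.4), it is nonnegative if $\alpha_kr_k\ge1$, and is at least $g_{k+1}^Td_k$ otherwise. The last claim follows from $|1-\alpha_kr_k|\le1$. □

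Thus $\beta_{k+1}$ is negative exactly when the step passes $z_k$. The next theorem takes the place of the Zoutendijk condition.

**Theorem 2.4.** *Let $x^*$ be any point. Put*
$$h_k=g_k^T(x_k-x^*),\qquad \Phi_k=A_k\|z_k-x^*\|^2,\qquad\Phi_{-1}=0.$$
*Then*
$$\Phi_k+\frac{2h_k-\nu\|x_k-x^*\|^2+\nu\|z_k-x_k\|^2}{p_k}\le\Phi_{k-1}+\frac2{r_k}, \tag{2.2}$$
*and consequently*
$$\Phi_k+\sum_{j=0}^k\frac{2h_j-\nu\|x_j-x^*\|^2}{p_j}\le\frac2\nu\Big(1+\ln\frac{A_k}{A_0}\Big). \tag{2.3}$$
*Moreover,*
$$g_{k+1}^T(x_{k+1}-z_k)\le\frac{\sigma}{A_k}. \tag{2.4}$$

*Proof.* We have $z_k-x_{k+1}=\theta_{k+1}d_k/r_k$. Dividing (1.7) by $r_k$ therefore gives (2.4).

For $k\ge1$, the same identity and $\gamma_kr_{k-1}=r_k-\nu$ turn (1.3) into
$$d_k=-g_k+(r_k-\nu)(z_{k-1}-x_k).$$
With $\omega=\nu/r_k\in(0,1)$ and $y=x_k-g_k/\nu$, this reads $z_k=(1-\omega)z_{k-1}+\omega y$. Hence
$$\|z_k-x^*\|^2=(1-\omega)\|z_{k-1}-x^*\|^2+\omega\|y-x^*\|^2-\omega(1-\omega)\|z_{k-1}-y\|^2.$$
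Since $\|z_k-y\|=(1-\omega)\|z_{k-1}-y\|$, the subtracted term is at least $\omega\|z_k-y\|^2$. Multiply by $A_k$, and use $\omega A_k=\nu/p_k$ and $(1-\omega)A_k=A_{k-1}$, to obtain
$$\Phi_k\le\Phi_{k-1}+\frac\nu{p_k}\big(\|y-x^*\|^2-\|z_k-y\|^2\big).$$
This also holds for $k=0$, where $z_0=y$.

Because $g_k^T(z_k-x_k)=-p_k/r_k$, the expression in parentheses equals
$$\|x_k-x^*\|^2-\frac{2h_k}\nu-\|z_k-x_k\|^2+\frac{2p_k}{\nu r_k}.$$
This proves (2.2). Finally, $\nu/r_0=1$, and for $j\ge1$,
$$\frac\nu{r_j}=1-\frac{A_{j-1}}{A_j}\le\ln\frac{A_j}{A_{j-1}}.$$
Summing (2.2) gives (2.3). □

**Theorem 2.5.** *Let $g$ be continuous and $\mu$-strongly monotone, and let $0<\nu\le2\mu$. For every starting point and all steps satisfying (1.7), Method 2.1 either stops at the solution $x^*$ or generates $x_k\to x^*$.*

*Proof.* Every summand in (2.3) is nonnegative. With $s_k=A_k/A_0\ge1$, we get
$$\|z_k-x^*\|^2\le\frac2{\nu A_0}\cdot\frac{1+\ln s_k}{s_k}. \tag{2.5}$$
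Thus $\{z_k\}$ is bounded. Put $t_k=\|x_{k+1}-z_k\|$. Strong monotonicity and (2.4) give $\mu t_k^2\le\|g(z_k)\|t_k+1/A_k$, so
$$t_k\le\frac{\|g(z_k)\|}\mu+\frac1{\sqrt{\mu A_k}}. \tag{2.6}$$
It follows that $\{x_k\}$ and $\{g_k\}$ are bounded. By (2.1), so is $\{p_k\}$, and hence $A_k\to\infty$. Now (2.5) gives $z_k\to x^*$, and (2.6) gives $t_k\to0$. □

**Theorem 2.6.** *Let Assumption 2.2(i) hold and let $0<\nu\le\mu$. For all steps satisfying (1.7),*
$$\|z_k-x^*\|^2\le\frac4{\nu A_k}\le\frac4{(1-\sigma)\nu^2}\Big(\sum_{j=0}^k\frac1{\|g_j\|^2}\Big)^{-1}. \tag{2.7}$$
*Suppose also that Assumption 2.2(ii) holds, and let $\ell>0$ satisfy*
$$g(x)^T(x-x^*)\ge\|g(x)\|^2/\ell\quad\text{for all }x. \tag{2.8}$$
*One can always take $\ell=L^2/\mu$. Then*
$$\|x_k-x^*\|^2\le\frac{9\kappa^2\|g_0\|^2}{\nu^2}\exp\Big(1-\frac{(1-\sigma)\nu k}{2\ell}\Big),\qquad k\ge1. \tag{2.9}$$

*Proof.* Since $\nu\le\mu$, we have
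$$2h_k-\nu\|x_k-x^*\|^2\ge h_k\ge\nu\|x_k-x^*\|^2. \tag{2.10}$$
The numerator in (2.2) is therefore at least $\frac\nu2\|z_k-x^*\|^2$. Using $r_k=p_kA_k$, we obtain
$$\Phi_k\le\Phi_{k-1}+\frac1{r_k}\Big(2-\frac\nu2\Phi_k\Big).$$
Hence $\Phi_k\le\max\{\Phi_{k-1},4/\nu\}$, and $\Phi_k\le4/\nu$ by induction. Together with (2.1), this proves (2.7).

Under (ii), $\|g(x)\|\le L\|x-x^*\|$, which gives (2.8) with $\ell=L^2/\mu$. By (2.1) and (2.8), $h_j/p_j\ge(1-\sigma)/\ell$. Insert this and (2.10) in (2.3). Since $A_0=\nu/\|g_0\|^2$,
$$A_{k-1}\ge\frac\nu{\|g_0\|^2}\exp\Big(\frac{(1-\sigma)\nu k}{2\ell}-1\Big). \tag{2.11}$$
Finally, (2.4) gives
$$\mu\|x_k-x^*\|^2\le h_k\le L\|x_k-x^*\|\,\|z_{k-1}-x^*\|+\frac1{A_{k-1}}.$$
Therefore
$$\|x_k-x^*\|\le\kappa\|z_{k-1}-x^*\|+\frac1{\sqrt{\mu A_{k-1}}}\le\frac{3\kappa}{\sqrt{\nu A_{k-1}}},$$
and (2.9) follows from (2.11). □

**Remark 2.7.** The method uses neither $L$ nor $\ell$. For $\nu=\mu$ and fixed $\sigma$, it reduces the error by a factor $\varepsilon$ in $O(\kappa^2\ln(\kappa/\varepsilon))$ iterations. If (2.8) holds with $\ell=L$, the bound improves to $O(\kappa\ln(\kappa/\varepsilon))$. This covers strongly monotone $1/L$-cocoercive maps, and in particular smooth strongly convex minimization, where no function values are needed.

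With suitable steps, the same formula gives the order $\kappa$ on the whole class. The steps imitate the extragradient and projection methods [13, 6].

**Theorem 2.8.** *Let Assumption 2.2 hold and let $0<\nu\le\mu$. Take*
$$\alpha_k=\max\{1/r_k,\,1/(2L)\}\ \text{ for even }k,\qquad \alpha_k=1/r_k\ \text{ for odd }k.$$
*Then (1.7) holds with $\sigma=0$, every $\beta_k$ is nonpositive, and*
$$\|x_{2j+2}-x^*\|^2\le\frac{4\|g_0\|^2}{\nu^2}\Big(1+\frac\nu{9L}\Big)^{-j}. \tag{2.12}$$

*Proof.* All $\theta_k$ are nonpositive, and $d_k=-g_k$ for even $k$. Steps equal to $1/r_k$ satisfy (1.7).

Let $k$ be even, and suppose first that $\alpha_k=1/(2L)>1/r_k$. Then $\|g_{k+1}-g_k\|\le\|g_k\|/2$, so
$$g_{k+1}^Td_k\le-\tfrac12\|g_k\|^2,\qquad\|g_{k+1}\|^2\le\tfrac94\|g_k\|^2.$$
The first inequality gives (1.7). The two together give
$$\frac{A_{k+1}}{A_k}-1=\frac\nu{\gamma_{k+1}r_k}\ge\frac{4\nu}{9r_k}\Big(1+\frac{\alpha_kr_k-1}2\Big)\ge\frac\nu{9L}.$$
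If instead $1/r_k\ge1/(2L)$ and $k\ge2$, then
$$\frac{A_k}{A_{k-1}}=\frac1{1-\nu/r_k}\ge1+\frac\nu{2L}.$$
Thus $A_{k+1}\ge(1+\nu/(9L))A_{k-1}$ for every even $k\ge2$. Since $x_{2j+2}=z_{2j+1}$, (2.12) follows from (2.7). □

The next result identifies the linear method that (1.6) extends.

**Theorem 2.9.** *Let $g(x)=Mx-b$, where $M=\mu I+S$, $\mu>0$ and $S^T=-S$. Take $\nu=2\mu$ and exact steps. Then $\beta_k=-\beta_k^{FR}$, the residuals are mutually orthogonal, and the method stops after at most $n$ steps.*

*Proof.* Exact steps give $p_k=\|g_k\|^2$, $\gamma_k=\beta_k^{FR}$ and $\alpha_k=\|g_k\|^2/(\mu\|d_k\|^2)$. If $\beta_j=-\beta_j^{FR}$ for $j\le k$, then
$$\frac{\|d_k\|^2}{\|g_k\|^4}=\sum_{j=0}^k\frac1{\|g_j\|^2}=\frac{A_k}\nu.$$
Hence $\alpha_kr_k=\nu/\mu=2$ and $\theta_{k+1}=-1$. This proves the first claim.

Assume inductively that, for each $i\le k$, $g_i$ is orthogonal to $d_0,\dots,d_{i-1}$, and so to $g_0,\dots,g_{i-1}$. We use $M^T=2\mu I-M$ and $Md_j=(g_{j+1}-g_j)/\alpha_j$. For $j<k-1$, they give $d_j^TMg_k=d_j^TMd_{k-1}=0$. For $j=k-1$, they give
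$$d_{k-1}^TMg_k=-\frac{\|g_k\|^2}{\alpha_{k-1}},\qquad d_{k-1}^TMd_{k-1}=\frac{\|g_{k-1}\|^2}{\alpha_{k-1}}.$$
Thus $d_j^TMd_k=0$ for all $j<k$. Since the step is exact, $g_{k+1}$ is orthogonal to $d_0,\dots,d_k$. □

These are the Galerkin iterates of [4, 5].

## 3. Lower bounds and discussions of Method 2.1

We first show that negative parameters are necessary.

**Theorem 3.1.** *Let $\kappa>1$ and $c=\sqrt{\kappa^2-1}$. Identify $R^2$ with the complex plane and put $g(x)=\mu(1+ic)x$. This map is $\mu$-strongly monotone and $\kappa\mu$-Lipschitz. Consider any run of (1.2)–(1.3) with $x_0\ne0$ and all $\beta_k\ge0$.*

*(a) For all positive steps, $\|x_k\|^2\ge(1-\kappa^{-2})^k\|x_0\|^2$.*

*(b) If $\kappa^2>2/(1-\sigma)$ and $g_{k+1}^Td_k\ge\sigma g_k^Td_k$ for all $k$, then $\|x_k\|$ is strictly increasing.*

*Proof.* Let $K=\{\xi+i\eta:\eta>0,\ c\xi\ge-\eta\}$. Both $K$ and $\{1/\zeta:\zeta\in K\}$ are convex cones. We claim that $\zeta_k=x_k/d_k$ lies in $K$.

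This holds for $\zeta_0=(-1+ic)/(\mu\kappa^2)$. If $\zeta_k\in K$, then $x_{k+1}/d_k=\zeta_k+\alpha_k\in K$, and
$$\frac{d_{k+1}}{x_{k+1}}=\frac1{\zeta_0}+\frac{\beta_{k+1}}{\zeta_k+\alpha_k}.$$
Since $\beta_{k+1}\ge0$, the claim follows.

Write $\zeta_k=\eta(t+i)$ and $\zeta_k+\alpha_k=\eta(t'+i)$. Then $t'>t\ge-1/c$, and
$$\frac{\|x_{k+1}\|^2}{\|x_k\|^2}=\frac{1+t'^2}{1+t^2}.$$
This ratio exceeds one if $t\ge0$. Otherwise it is at least $c^2/(1+c^2)=1-\kappa^{-2}$. This proves (a).

We also have $g_k^Td_k=\mu\eta\|d_k\|^2(t-c)$, and the same formula with $t'$ gives $g_{k+1}^Td_k$. The assumptions in (b) therefore imply
$$t'\ge\sigma t+(1-\sigma)c\ge-\frac\sigma c+(1-\sigma)c>\frac1c.$$
Hence $t'>|t|$, which proves (b). □

Part (b) covers the weak, strong and general Wolfe conditions. It applies to every formula truncated at zero, with or without restarts.

Next we show that no parameter rule improves the order $\kappa^2$ in Theorem 2.6, even if the rule knows $g$ completely.

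**Theorem 3.2.** *Let $\kappa=L/\mu\ge40$. There is a map $g:R^4\to R^4$ satisfying Assumption 2.2, with $x^*=0$, that has the following property. For any $x_0\ne0$, and however the real parameters $\beta_k$ are chosen, the line search can return positive exact steps such that*
$$\min_{\alpha\in R}\|x_k+\alpha d_k\|^2\ge\Big(1-\frac{800}{\kappa^2}\Big)^{k+1}\|x_0\|^2\qquad\text{for all }k\ge0. \tag{3.1}$$

*Proof.* By scaling we may take $\mu=1$. Put $\Lambda=\kappa/10\ge4$ and $N=\sqrt{1+\Lambda^2}$. Identify $R^4$ with the quaternions, and define $g(0)=0$ and
$$g(x)=\big(1+\Lambda\,\mathbf u(\|x\|)\big)x,\qquad \mathbf u(s)=\mathbf i\cos(8\ln s)+\mathbf j\sin(8\ln s).$$
Multiplication by an imaginary quaternion is skew-symmetric, so $g(x)^Tx=\|x\|^2$. The map is continuous, and away from the origin its derivative has norm at most $1+\Lambda+8\Lambda\le\kappa$. Thus Assumption 2.2 holds.

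*Coordinates on a line.* Consider a line with unit direction $v$ at distance $\rho>0$ from the origin. For a point $x$ on it,
$$v\bar x=\tau+\rho\,\mathbf n,\qquad \tau=v^Tx,\qquad s^2:=\|x\|^2=\tau^2+\rho^2.$$
The imaginary unit quaternion $\mathbf n$ is constant along the line, because $v\bar v=1$. For all our lines, $\mathbf n$ will lie in the $(\mathbf i,\mathbf j)$-plane.

Let $\mathbf u=\mathbf u(s)$, and let $\mathbf u^\perp$ be its rotation by $\pi/2$ in that plane. Define $\delta$ modulo $2\pi$ by
$$\mathbf n=-\mathbf u\cos\delta+\mathbf u^\perp\sin\delta.$$
Along the line, $\delta-8\ln s$ is constant. Since right multiplication by $\bar x/s$ is an isometry,
$$g(x)^Tv=\tau-\Lambda\rho\cos\delta. \tag{3.2}$$
Call a point of the line *good* if $\delta\in(0,\pi/2)$ and (3.2) vanishes. At a good point $\tau>0$, and we put
$$W=\rho\sin\delta>0,\qquad\text{so that}\qquad W^2=\rho^2-\tau^2/\Lambda^2. \tag{3.3}$$
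The line search will always return a good point. We show that it can do so while $W^2$ retains at least the fraction $1-8/\Lambda^2$ of its previous value.

*The change of direction.* At a good point, $g(x)$ is orthogonal to $v$. Whatever the parameter is, the next unit direction has the form
$$v'=v\cos\varphi-\frac{g(x)}{\|g(x)\|}\sin\varphi,\qquad0<\varphi<\pi.$$
Let $\tau',\rho',\delta'$ be the coordinates of the same point $x$ on the new line. In the orthonormal system $(1,-\mathbf u,\mathbf u^\perp)$, the quaternion $v'\bar x$ is
$$(\tau',\ \rho'\cos\delta',\ \rho'\sin\delta')=\Big(\tau,\ \frac\tau\Lambda,\ W\Big)\cos\varphi+\frac sN(-1,\ \Lambda,\ 0)\sin\varphi. \tag{3.4}$$
By the Cauchy–Schwarz inequality, $\tau'^2\le\tau^2+s^2/N^2$. Therefore
$$\rho'^2\ge\rho^2-\frac{s^2}{N^2}=\frac{\Lambda^2}{N^2}W^2\ge(1-\Lambda^{-2})W^2. \tag{3.5}$$
In particular $\rho'>0$, and the new $\mathbf n$ lies in the $(\mathbf i,\mathbf j)$-plane. Double primes will refer to the point returned on the new line.

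*Case 1: $\tau'\le0$.* The part of the new line with $\tau>0$ lies ahead of $x$. Starting from $\tau=0$, the angle $\delta$ runs through a full interval $[0,\pi/2]$ modulo $2\pi$ by the time it has increased by $5\pi/2$. On that interval,
$$\tau^2\le(e^{5\pi/8}-1)\rho'^2\le7\rho'^2.$$
Since $\Lambda>\sqrt7$, the slope (3.2) is negative at the beginning of the interval. It is positive at the end. Return a zero between them. This point is good, and (3.3) and (3.5) give
$$W''^2\ge(1-7\Lambda^{-2})\rho'^2\ge(1-8\Lambda^{-2})W^2.$$

*Case 2: $\tau'>0$.* By (3.4), $\cos\varphi>0$ and $\delta'\in(0,\pi/2)$. The slope at $x$ is $-\|g(x)\|\sin\varphi<0$. Moving forward increases $s$ and $\delta$, and the slope is positive when $\delta$ reaches $\pi/2$. Return the first zero. It is good, and
$$\delta'<\delta''<\pi/2,\qquad s''^2\le e^{\pi/8}s^2\le\tfrac32s^2.$$

If $\sin\varphi\le1/\Lambda$, then by (3.4),
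$$W''^2\ge\rho'^2\sin^2\delta'=W^2\cos^2\varphi\ge(1-\Lambda^{-2})W^2.$$

Suppose that $\sin\varphi>1/\Lambda$. From $0<\tau'\le\tau\cos\varphi$ we obtain
$$\rho'^2\ge\rho^2+\tau^2\sin^2\varphi,\qquad \tau''^2=s''^2-\rho'^2\le\tau^2+\tfrac12s^2.$$
Also $s^2=W^2+(1+\Lambda^{-2})\tau^2\le W^2+2\tau^2$. Hence
$$W''^2=\rho'^2-\frac{\tau''^2}{\Lambda^2}\ge W^2+\tau^2\sin^2\varphi-\frac{s^2}{2\Lambda^2}\ge\Big(1-\frac1{2\Lambda^2}\Big)W^2.$$

*The first iteration.* For $d_0=-g_0$, the coordinates in (3.4) are $\|x_0\|(-1,\Lambda,0)/N$. Thus Case 1 applies, with $\rho'^2\ge(1-\Lambda^{-2})\|x_0\|^2$.

By induction, $W^2\ge(1-8\Lambda^{-2})^{k+1}\|x_0\|^2$ at $x_{k+1}$. The line $x_k+Rd_k$ has distance at least $W$ from the origin, and $8\Lambda^{-2}=800/\kappa^2$. This proves (3.1). □

**Discussion 3.3.** Two standard facts complete the table in Section 1. First, under Assumption 2.2, the choice $\beta_k=0$, $\alpha_k=\mu/L^2$ gives
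$$\|x_{k+1}-x^*\|^2\le(1-\kappa^{-2})\|x_k-x^*\|^2.$$
So Theorem 3.1(a) is exact.

Second, no choice of parameters and steps improves the order $\kappa$ (compare [19]). Let $\Sigma$ be the forward shift on $R^n$, let $b$ be the first coordinate vector, and put
$$g(x)=\tfrac12(L+\mu)x-\tfrac12(L-\mu)\Sigma x-b.$$
This map is $\mu$-strongly monotone and $L$-Lipschitz. Its matrix is within distance $L/2$ of $\frac L2I$, so (2.8) holds with $\ell=L$. The coordinates of $x^*$ form a geometric sequence with ratio $q=(\kappa-1)/(\kappa+1)$. If $x_0=0$, only the first $k$ coordinates of $x_k$ can be nonzero. Hence
$$\|x_k-x^*\|^2\ge(q^{2k}-q^{2n})\|x_0-x^*\|^2.$$
Taking $n$ large shows that, for $\varepsilon\le1/\kappa$, both Theorem 2.8 and the cocoercive bound in Remark 2.7 have the optimal order.

**Discussion 3.4.** Under Assumption 2.2, the constant $\mu$ need not be known. Replace $\nu$ at iteration $k$ by $\nu_k=1/\ln(k+3)$, and put $A_k=\sum_{j\le k}\nu_j/p_j$. The proofs of (2.1), (2.2) and (2.4) are unchanged. Choose $k_0$ with $\nu_{k_0}\le\mu$. For $k>k_0$, the proof of Theorem 2.6 gives
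$$\Phi_k\le\max\{\Phi_{k_0},4/\nu_k\},\qquad \frac{(1-\sigma)(k-k_0)}\ell\le\Phi_{k_0}+\frac2{\nu_k}\ln\frac{A_k}{A_{k_0}}.$$
It also gives $\|x_{k+1}-x^*\|\le\kappa\|z_k-x^*\|+(\mu A_k)^{-1/2}$. Thus $\|x_k-x^*\|=O(e^{-ck/\ln k})$ for some $c>0$, and the method uses no problem constants.

**Discussion 3.5.** The map in Theorem 3.2 is quasi-strongly monotone but not monotone, and the exact step in Case 1 need not be the first zero of the slope. For the smaller class of strongly monotone Lipschitz maps, our results place the best complexity under (1.4) between the orders $\kappa\ln(1/\varepsilon)$ and $\kappa^2\ln(1/\varepsilon)$. We do not determine it. All bounds count iterations rather than the evaluations made inside a line search, although the steps of Theorem 2.8 need only one evaluation each. We have made no numerical tests.
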